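# Beyond Dilated Entropy: $(1+\varepsilon)$-Optimal Regularizers and Regret in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of first-order methods in extensive-form games are governed by the diameter-to-strong-convexity ratio of their regularizer. Weight-one dilated entropy (DilEnt) has ratio $\ln|\mathcal V|$, where $\mathcal V$ is the set of reduced normal-form strategies. Fan, Kroer and Farina proved this optimal up to logarithmic factors, and Soleymani et al. reduced the gap to a universal constant. We reduce it to $1+\varepsilon$, which requires a different regularizer.

For every fixed $\varepsilon>0$ and every treeplex, we construct in polynomial time a regularizer whose ratio is within $1+\varepsilon$ of the best possible for that treeplex, and whose proximal steps take linear time. Online mirror descent with this regularizer is within $1+\varepsilon$ of the minimax regret once $\ln|\mathcal V|$ and $T/\ln|\mathcal V|$ are large. We also characterize the treeplexes on which DilEnt has the optimal leading constant, and we compute the optimal constant for a family on which it does not.

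## 1 Introduction

A player's strategies in an extensive-form game (EFG) with perfect recall form a polytope $\mathcal Q$, called a treeplex. Proximal methods such as online mirror descent (OMD) need a distance-generating function (DGF) on $\mathcal Q$. A good DGF has a small ratio of diameter to strong convexity modulus, and its proximal steps take linear time.

Fan, Kroer and Farina [8] introduced the treeplex norms. They showed that DilEnt has ratio at most $\ln|\mathcal V|$ in these norms, and that this is optimal up to logarithmic factors. Soleymani et al. [19] then proved that the minimax regret is $\Theta(\sqrt{T\ln|\mathcal V|})$ on every treeplex. These results settle the order of the best ratio $\kappa=\kappa(\mathcal Q)$. They do not give its leading constant, or a DGF that attains it. We study the following question:

> *Can a DGF with linear-time proximal steps attain the optimal leading constant on every treeplex?*

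The answer is yes, to any fixed accuracy.

| Source | DGF | Ratio divided by $\kappa$ | Regret divided by minimax regret |
|---|---|---|---|
| Fan et al. [8] | DilEnt | logarithmic | square root of a logarithm |
| Soleymani et al. [19] | DilEnt | $O(1)$ | $O(1)$, for $T\gtrsim\ln^{14}\lvert\mathcal V\rvert$ |
| **This paper** | tempered | $1+\varepsilon$ | $1+\varepsilon$, for $C_\varepsilon\le\ln\lvert\mathcal V\rvert\le T/C_\varepsilon$ |

*Table 1: Optimality guarantees for an arbitrary treeplex.*

We make three contributions.

- **An optimal DGF (Theorem 6.4).** We construct a DGF with ratio at most $(1+\varepsilon)\kappa$ and linear-time proximal steps. It gives a $(1+\varepsilon)$-minimax learner and a polynomial-time approximation of $\kappa$.
- **A criterion for DilEnt (Theorem 6.5).** Remove forced moves from the tree. DilEnt then has the optimal leading constant if and only if $|\mathcal V|^{1-o(1)}$ pure strategies each reach only $o(\ln|\mathcal V|)$ terminals.
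- **A closed form (Theorem 6.6).** We determine $\kappa$ asymptotically for a family with two decisions per play. On this family, $\kappa/\ln|\mathcal V|$ has every limit in $[1/(2\ln2),1]$.

The main difficulty is that $\kappa$ does not follow the recursion of $\ln|\mathcal V|$. A choice among $k$ copies of a subtree can raise $\kappa$ by much more than $\ln k$, because the adversary can exploit a rare event in any one copy. We therefore track a whole large-deviation profile for each subtree.

## 2 Related Works

**Regularizers for EFGs.** Dilated DGFs are due to Hoda et al. [13]. Farina et al. [10] obtained $O(\sqrt{T\ln|\mathcal V|})$ regret efficiently by kernelizing multiplicative weights. Bai et al. [1] identified that algorithm with OMD under DilEnt.

**Regret Lower Bounds.** For $k$ experts, $\sqrt{T\ln k/2}$ is asymptotically optimal [5]. The treeplex bounds in [8, 19] leave the leading constant open, as do the bounds for general combinatorial sets in [9].

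**Optimal Regularizers.** Srebro et al. [20] showed that some regularizer is always nearly optimal. Gatmiry et al. [12] compute one that is optimal up to a universal constant, in time exponential in the dimension. On the simplex, Samakhoana and Grimmer [17] showed that entropy is never exactly optimal, and they found the optimum for two and three actions. Theorems 6.5 and 6.6 adapt their idea of composing entropy with a contraction.

**Borrowed Techniques.** Lemma 4.4 follows the Bellman-function method [11, 20]. Nested soft maxima at several temperatures are familiar from the generalized random energy model [7]. Our priors resemble Shtarkov's normalized maximum likelihood [18], and averaging over scales is a shifting argument in the style of Baker [2]. Lemma 6.1 uses Cramér's change of measure [6]. Lemma 6.3 derives martingale tail bounds from regret bounds, as Rakhlin and Sridharan do [15].

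## 3 Preliminaries

**General Notation.** We write $a_+=\max\{a,0\}$, $f^*$ for the convex conjugate, and $\partial_u$ for a directional derivative. The binary entropy in nats is $H$. Running times count real operations, including $\exp$ and $\ln$.

**Tree-Form Sequential Decision Processes.** The decision process is a rooted tree $\mathcal H$ with $N$ points and terminal set $\mathcal E$. Each internal point is a decision point or an observation point. Let $\mathcal E_n$ be the terminals below a point $n$. The set $\mathcal V_n\subseteq\{0,1\}^{\mathcal E_n}$ of pure strategies is:

- $\{1\}$ at a terminal;
- the disjoint union of the children's sets, padded with zeros, at a decision point;
- the product of the children's sets at an observation point.

Put
$$\mathcal Q_n=\operatorname{conv}\mathcal V_n,\qquad h_n=\ln|\mathcal V_n|,\qquad \sigma_n(G)=\max_{v\in\mathcal V_n}\langle v,G\rangle .$$
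We call $h_n$ the *entropy* of $n$. We omit the subscript at the root and assume $|\mathcal V|\ge2$.

A *frontier* of $n$ is a set of points obtained from $\{n\}$ by repeatedly replacing an observation point by all its children, or a decision point by one child. A frontier $\mathcal P$ satisfies $\prod_{S\in\mathcal P}\mathcal V_S\subseteq\mathcal V_n$. We identify a set of disjoint subtrees with their product, that is, with the tree that joins them at an observation point.

**Rewards and Regret.** A transition kernel $y\in\mathcal Y$ picks a distribution on the children of each observation point. At each terminal it records the product of these probabilities along the path, so $\langle y,x\rangle=1$ on $\mathcal Q$. A reward vector is the entrywise product of a kernel and a vector in $[0,1]^{\mathcal E}$.

In round $t$ the learner picks $x_t\in\mathcal Q$ and then sees a reward vector $w_t$. Let $R_T$ be the minimax value of $\max_{x\in\mathcal Q}\sum_{t\le T}\langle x-x_t,w_t\rangle$. A randomized learner can be replaced by its mean.

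**Norms and Proximal Methods.** The treeplex norms are
$$\|u\|:=\|u\|_{\mathcal H,\infty}=\max_{v\in\mathcal V}\langle|u|,v\rangle,\qquad \|z\|_{\mathcal H,1}=\max_{y\in\mathcal Y}\langle|z|,y\rangle .$$
Strong convexity always refers to $\|\cdot\|_{\mathcal H,1}$. The proximal step is $\Pi_\varphi(w,x)=\arg\max_{x'\in\mathcal Q}\{\langle w,x'\rangle-\mathcal D_\varphi(x'\|x)\}$, where $\mathcal D_\varphi$ is the Bregman divergence. The diameter of $\varphi$ is $\max_x\mathcal D_\varphi(x\|x_1)$, where $x_1$ minimizes $\varphi$. Define
$$\kappa=\inf\{\max\varphi-\min\varphi:\ \varphi\text{ is continuous and 1-strongly convex on }\mathcal Q\}.$$
Every DGF has ratio at least $\kappa$, because $\mathcal D_\varphi(\cdot\|x_1)$ has the same modulus as $\varphi$.

We use three known facts.

**(F1)** [8] The treeplex norms are dual. DilEnt is the function $\varphi_{\mathbf 1}(x)=\sum_{j,a}x[ja]\ln(x[ja]/x[j])$, summed over decision points $j$ and their actions $a$. Here $x[n]$ is the product of the player's action probabilities on the path to $n$. This function is 1-strongly convex and takes values in $[-h,0]$. Hence $\kappa\le h$.

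**(F2)** [14] A closed convex function is 1-strongly convex if and only if its conjugate is 1-smooth in the dual norm. For such a $\varphi$ on $\mathcal Q$ and any $\gamma>0$, the points $x_s=\nabla\varphi^*(\gamma\sum_{i<s}u_i)$ satisfy, for all $t$ and $x\in\mathcal Q$,
$$\sum_{s\le t}\langle x-x_s,u_s\rangle\le\frac{\varphi(x)-\min\varphi}{\gamma}+\frac\gamma2\sum_{s\le t}\|u_s\|^2.\tag{1}$$

**(F3)** [19] There are universal constants $c,C>0$ such that $R_T\ge c\sqrt{Th}$ on every treeplex whenever $T\ge C\ln^{14}(|\mathcal V|+1)$.

**Lemma 3.1.** *Reward vectors represent exactly the affine maps $\mathcal Q\to[0,1]$. Vectors with $\|u\|\le1$ represent exactly the affine maps $\mathcal Q\to[-1,1]$. Consequently $\kappa$ and $R_T$ are affine invariants of $\mathcal Q$, affine maps $\mathcal Q\to\mathcal Q$ are nonexpansive in $\|\cdot\|_{\mathcal H,1}$, and $R_T\le\sqrt{\kappa T/2}$.*

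Together with (F3), this gives $\kappa=\Omega(h)$. We use (F3) for nothing else.

**Reduced Trees.** Replace each subtree that has only one strategy by a terminal. Delete terminal children of observation points, contract points with one child, and make the tree binary. This preserves $\mathcal Q$ up to an affine isomorphism, and strategies and rewards can be transported in linear time.

From now on the tree is reduced in this way, so the parent of every terminal is a decision point. Induction gives $|\mathcal E_n|\le|\mathcal V_n|$. Hence only finitely many reduced trees have entropy below a given bound.

## 4 Tempered Potentials and Walks

We introduce potentials, which give upper bounds, and walks, which give lower bounds. The proofs for this section are in Appendix B.

Fix $0<\delta\le10^{-4}$. Let $\Lambda=\{(1+\delta)^i:1\le i\le g\}$, where $g$ is the least integer with $L:=(1+\delta)^g\ge1+1/\delta$. Write $\lambda_1=1+\delta$ and $\alpha=1+3\delta$.

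**Potentials.** For a *temperature* $\lambda\ge1$, let $\mathcal F_\lambda(n)$ consist of the smooth convex functions $f$ on $\mathbb R^{\mathcal E_n}$ that are given by a finite formula in affine maps, $\exp$ and $\ln$, and that satisfy $f(0)=0$, $\nabla f\in\mathcal Q_n$ and
$$\partial_u^2f+(\partial_uf)^2/\lambda\le\|u\|^2\qquad\text{for all }u.\tag{2}$$
The *cost* of $v\in\mathcal V_n$ is $f^*(v)\in[0,\infty]$. If all costs are finite, then by (F2) $f^*$ is 1-strongly convex on $\mathcal Q_n$. Its minimum is $0$, and its maximum is the largest cost.

**Lemma 4.1.**

*(a) $\mathcal F_\lambda$ increases with $\lambda$. If $f\in\mathcal F_\lambda$, $\tilde f\in\mathcal F_{\tilde\lambda}$ and $t\in[0,1]$, then $tf+(1-t)\tilde f\in\mathcal F_{t\lambda+(1-t)\tilde\lambda}$, with cost at most $tf^*+(1-t)\tilde f^*$.*

*(b) If $\mathcal P$ is a frontier of $n$ and $f_S\in\mathcal F_\lambda(S)$, then $\sum_{S\in\mathcal P}f_S\in\mathcal F_\lambda(n)$. The cost of $(v_S)_S$ is $\sum_Sf_S^*(v_S)$.*

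*(c) If $f_i\in\mathcal F_\lambda(n)$ and $p$ is a probability vector, then $\lambda\ln\sum_ip_ie^{f_i/\lambda}\in\mathcal F_\lambda(n)$, with cost at most $\min_i\{f_i^*+\lambda\ln(1/p_i)\}$.*

In particular, $f_{\rm ent}(G)=\ln\big(|\mathcal V|^{-1}\sum_ve^{\langle v,G\rangle}\big)$ lies in $\mathcal F_1$ and has costs at most $h$. Higher temperatures allow better potentials on a subtree, but they make each choice among subtrees more expensive.

**Walks.** Fix a step size $\eta\in(0,1]$. A *walk* on $n$ consists of a martingale $(G_t)$ in $\mathbb R^{\mathcal E_n}$ on a finite probability space and a finite stopping time $\tau$. We require $G_0=0$ and $\|G_t-G_{t-1}\|\le\eta$. The *score* of the walk is $X=\sigma_n(G_\tau)-\eta^2\tau/2$. Put
$$I_n(r)=-\ln\sup_{\text{walks}}\Pr[X\ge r].$$

**Lemma 4.2.**

*(a) Every walk satisfies $\mathbb E\exp(\sigma_n(G+G_\tau)-\eta^2\tau/2)\le e^{\sigma_n(G)+h_n}$ for all $G$.*

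*(b) $I_{A\times B}(r+r')\le I_A(r)+I_B(r')$. Also $I_n\le I_{\mathcal P}$ for every frontier $\mathcal P$ of $n$.*

*(c) If $\eta$ is small in terms of $\delta$, then $I_n(r+a)\le I_n(r)+(1+\delta)(a+1)$ for all $a\ge0$.*

**Profiles.** A *profile* is a nonnegative, nonincreasing, convex function $c$ on $[\lambda_1,L]$ that is affine between consecutive points of $\Lambda$. Its *rate* is
$$J_c(r)=\max_{\lambda\in\Lambda}\frac{(r-c(\lambda))_+}{\lambda}.$$
Equivalently, $J_c(r)$ is the least $t\ge0$ such that $r\le c(\lambda)+\lambda t$ for all $\lambda$.

**Lemma 4.3.**

*(a) $J_c$ is nondecreasing and $1/\lambda_1$-Lipschitz, and it vanishes for $r\le c(L)$. If $c\le A$, then $J_c(r)=(r-c(\lambda_1))/\lambda_1$ for $r\ge2A/\delta$.*

*(b) $J_{c_1+c_2}(r)=\min_{r_1+r_2=r}\{J_{c_1}(r_1)+J_{c_2}(r_2)\}$.*

On a fixed tree, potentials and walks match each other.

**Lemma 4.4.** *Every tree $S$ has a profile $c_S\le2h_S$ and, for each $\lambda\in\Lambda$, a potential $f_{S,\lambda}\in\mathcal F_\lambda(S)$ with all costs at most $c_S(\lambda)$. These can be chosen so that, for all sufficiently small $\eta$ and each $\lambda\in\Lambda$, some walk on $S$ satisfies*
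$$\lambda\ln\mathbb Ee^{X/\lambda}\ge(c_S(\lambda)-\delta h_S)_+ .\tag{3}$$

This lemma gives no control over the size of the formulas. We use it only for trees of bounded entropy.

## 5 The Tempered Regularizer and Its Metric Properties

The proofs for this section are in Appendix C.

### 5.1 The Construction at One Scale

Fix $M\ge1$, and let $M'=M'(\delta,M)>M$ be sufficiently large. The requirements on $M'$ appear in Appendices C.1 and D.2. A point $n$ is *small* if $h_n\le M$, *large* if $h_n>M'$, and *medium* otherwise. We recursively define a potential $f_{n,\lambda}$ for each $\lambda\in\Lambda$ and a profile $c_{n,v}$ for each $v\in\mathcal V_n$. Put $J_n=\min_vJ_{c_{n,v}}$.

**Small points.** Use Lemma 4.4, with $c_{n,v}=c_n$.

**Medium points.** At an observation point, add the children's potentials and add their profiles. At a decision point, apply Lemma 4.1(c) with weight $|\mathcal V_a|/|\mathcal V_n|$ on child $a$. Each strategy keeps the profile it has in its child.

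**Large points.** Put $D=h_n^{1/3}$. Descend from $n$ by the following rules.

1. At a point of entropy at most $h_n-D$, stop. This point is the *core*.
2. At any other decision point, branch into both children.
3. At any other observation point, move to a child of entropy greater than $h_n-D$, and add its sibling to the *side*. If there is no such child, stop, and let the two children be the core.

Each stopping point $z$ is an *exit*. Its side $\mathcal B_z$ and core $\mathcal C_z$ together form a frontier $\mathcal P_z$, whose members we call *parts*. Every pure strategy reaches exactly one exit, and
$$\mathcal V_n=\bigsqcup_z\prod_{S\in\mathcal P_z}\mathcal V_S,\qquad \max_{S\in\mathcal P_z}h_S\le h_n-D,\qquad\sum_{S\in\mathcal B_z}h_S<D.\tag{4}$$

For $v$ reaching $z$, let $b_v=\sum_{S\in\mathcal P_z}c_{S,v_S}$. Let $J^z$ be the minimum of $J_{b_v}$ over these $v$, and let $Z(r)=\sum_ze^{-J^z(r)}$. Choose a probability vector $p$ on the exits such that
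$$p_z\ge h_n^{-3}\,e^{-J^z(r)}/Z(r)\qquad\text{for all }z\text{ and all }r\in\mathbb R.\tag{5}$$
First mix over exits, and then mix over lower temperatures:
$$\tilde f_\lambda=\lambda\ln\sum_zp_z\exp\Big(\frac1\lambda\sum_{S\in\mathcal P_z}f_{S,\lambda}\Big),\qquad f_{n,\lambda}=\lambda\ln\operatorname*{avg}_{\lambda'\in\Lambda,\ \lambda'\le\lambda}e^{\tilde f_{\lambda'}/\lambda}.$$
The corresponding profile is
$$c_{n,v}(\lambda)=L\ln g+\min_{\lambda_1\le\lambda'\le\lambda}\{b_v(\lambda')+\lambda'\ln(1/p_z)\}.\tag{6}$$

The profiles omit the cost of choices at medium points. Let $d_n(v)$ be the sum of $h_j-h_a$ over the medium decision points $j$ that $v$ reaches, where $a$ is the child that $v$ chooses.

**Lemma 5.1.** *A vector $p$ satisfying (5) exists. For every point $n$,*
$$f_{n,\lambda}\in\mathcal F_\lambda(n),\qquad f_{n,\lambda}^*(v)\le c_{n,v}(\lambda)+L\,d_n(v),\qquad c_{n,v}\le3h_n^2 .$$
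*For every large point,*
$$J_n(r)\ge-\ln Z(r)-3\ln h_n-L\ln g.\tag{7}$$
*A circuit of size $O_{\delta,M}(N)$ for the root potentials can be built in time $O_{\delta,M}(N^{O(1)})$.*

### 5.2 Averaging over Scales

No strategy can have a large omitted cost at many disjoint scales. Put $q=\lceil L/\delta\rceil$, $M_0=1$ and $M_i=M'(\delta,M_{i-1})$. Run the construction with thresholds $(M_{i-1},M_i)$ for $i=1,\dots,q$. Let $f^{(i)}$ be the resulting root potential at temperature $L$, and let $c_v^{(i)}$ be the root profiles. Define
$$f=L\ln\Big(\frac1q\sum_{i=1}^qe^{f^{(i)}/L}\Big),\qquad\rho=\max_{i,v}c^{(i)}_v(L).$$
The *tempered regularizer* is $\varphi=\big((1-\delta)f+\delta f_{\rm ent}\big)^*$.

**Theorem 5.2.** *There is $h_0(\delta)>M_q$ such that the following hold when $h\ge h_0(\delta)$.*

- *The function $\varphi$ is continuous and 1-strongly convex on $\mathcal Q$, and differentiable on its relative interior.*
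- *Its diameter equals its range and is at most $\rho+3\delta h$.*
- *A proximal step from $x_1$, or from the output of an earlier step, takes $O_\delta(N)$ time.*
- *The number $\rho$ can be computed to within $\delta h$ in time $O_\delta(N^{O(1)})$.*

## 6 Lower Bounds and Optimality

The proofs for this section are in Appendix D.

### 6.1 Optimality of the Tempered Regularizer

We show that walks attain the rates computed by the construction. The first step treats products of small trees.

**Lemma 6.1.** *Fix finitely many trees $S$ with profiles $c_S$ that satisfy (3). There are $C_0\ge0$ and $\eta_0>0$ with the following property. If $A$ is a product of such trees, with repetitions allowed, and $c$ is the sum of their profiles, then for all $\eta\le\eta_0$,*
$$I_A\le\alpha J_c+3\delta h_A+C_0 .$$

At a large point, the adversary runs walks in many cores simultaneously and waits until one succeeds. It then plays only the side of that exit. The losses in this procedure can be absorbed regardless of the depth of the tree.

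**Theorem 6.2.** *For all $\eta\le\eta_0(\delta,M)$, every large point satisfies $I_n\le\alpha J_n+4\delta h_n$.*

At one of the $q$ scales, the root rate vanishes at $\rho$. Hence $I(\rho)\le4\delta h$. The next lemma turns this rare event into lower bounds.

**Lemma 6.3.** *Let $\theta=(5\delta)^{1/4}$ and $\delta h\ge1$. Suppose that a number $r$ satisfies $I(r)\le4\delta h$ for all $\eta\le\eta_0$. Then $r\le\kappa+5\theta^2h$. If also $r\ge\kappa-\theta^2h$ and $T\ge7h/\eta_0^2$, then*
$$R_T\ge\frac{\kappa-4\theta h}{\sqrt{\kappa+10\theta h}}\sqrt{T/2}.$$

**Theorem 6.4 (Main theorem).** *For every $\varepsilon\in(0,1)$ there are a constant $C_\varepsilon$ and an algorithm that, given any tree with $N$ points, runs in time $C_\varepsilon N^{O(1)}$. It returns $\kappa$ to within a factor $1\pm\varepsilon$, together with a DGF $\varphi$ that has the following properties.*

1. *$\varphi$ is 1-strongly convex in $\|\cdot\|_{\mathcal H,1}$ and has diameter at most $(1+\varepsilon)\kappa$.*
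2. *A proximal step from $x_1$, or from the output of an earlier step, takes time at most $C_\varepsilon N$.*
3. *If $C_\varepsilon\le\ln|\mathcal V|\le T/C_\varepsilon$, then $R_T\ge(1-\varepsilon)\sqrt{\kappa T/2}$, and OMD with $\varphi$ and a suitable learning rate has regret at most $(1+\varepsilon)R_T$.*

### 6.2 When Is DilEnt Optimal?

Let $\mathcal V_{\le\ell}$ be the set of pure strategies that reach at most $\ell$ terminals of the reduced tree.

**Theorem 6.5.** *The ratio of DilEnt is exactly $h$. Along any sequence of trees with $h\to\infty$, we have $\kappa/h\to1$ if and only if $\ln|\mathcal V_{\le\ell}|=(1-o(1))h$ for some $\ell=o(h)$.*

By Theorem 6.4, the same condition decides whether $\sqrt{T\ln|\mathcal V|/2}$ is the asymptotic minimax regret when $T/h\to\infty$.

**Theorem 6.6.** *Suppose the player chooses one of $k$ actions, observes one of $m$ signals, and then chooses one of two actions. As $h=\ln k+m\ln2\to\infty$,*
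$$\kappa=\inf_{0\le\zeta<1/2}\frac{h-mH(\zeta)}{(1-2\zeta)^2}-o(h).$$

For $k=1$ the infimum is $m/2$. As $(\ln k)/m$ ranges from $0$ to $\infty$, the limit of $\kappa/h$ moves continuously from $1/(2\ln2)$ to $1$.

## 7 Conclusion, Limitations, and Open Questions

Linear-time proximal steps suffice to come within $1+\varepsilon$ of the best ratio on every treeplex. They also suffice to come within $1+\varepsilon$ of the minimax regret on large instances. DilEnt has the optimal ratio asymptotically only under the condition of Theorem 6.5.

By [19], the gain over DilEnt is at most a constant factor. The algorithm uses a finite table of potentials for small trees. This table depends only on $\varepsilon$, and we prove its existence without bounding its size. We therefore do not estimate $C_\varepsilon$, and we do not claim that the method is practical.

The formula $R_T\approx\sqrt{\kappa T/2}$ needs both of its size conditions. For two actions $R_T\sim\sqrt{T/(2\pi)}$ while $\kappa=1/2$, and on every tree $R_T\le T$. It remains open whether the running time can be polynomial in $1/\varepsilon$, and what the leading constant is when $T$ is proportional to $\ln|\mathcal V|$.

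## References

[1] Y. Bai, C. Jin, S. Mei, Z. Song, T. Yu. Efficient Φ-regret minimization in extensive-form games via online mirror descent. NeurIPS, 2022.

[2] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. JACM, 1994.

[3] W. Baur, V. Strassen. The complexity of partial derivatives. Theoretical Computer Science, 1983.

[4] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. JACM, 1997.

[6] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[7] B. Derrida. A generalization of the random energy model which includes correlations between energies. J. Physique Lettres, 1985.

[8] Z. Fan, C. Kroer, G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. NeurIPS, 2024. arXiv:2410.23398.

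[9] Z. Fan, A. Maiti, K. Jamieson, L. Ratliff, G. Farina. On the universal near optimality of Hedge in combinatorial settings. NeurIPS, 2025. arXiv:2510.17099.

[10] G. Farina, C.-W. Lee, H. Luo, C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. ICML, 2022.

[11] D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.

[12] K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336.

[13] S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. Mathematics of Operations Research, 2010.

[14] S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. JMLR, 2012.

[15] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.

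[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] T. Samakhoana, B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.

[18] Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.

[19] A. Soleymani, Z. Fan, L. Ratliff, P. Jaillet, G. Farina. Tropical Gaussian anticoncentration: optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877.

[20] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

## A Proof of Lemma 3.1

Reward vectors take values in $[0,1]$ on $\mathcal Q$. We prove the converse by induction. It is clear at a terminal. At a decision point, apply the hypothesis to each child.

At an observation point, an affine map into $[0,1]$ can be written as $\sum_ja_j$, where $a_j\ge0$ is affine on child $j$ and $\sum_j\max a_j\le1$. Choose probabilities $y_j\ge\max a_j$ and apply the hypothesis to $a_j/y_j$. If $y_j=0$, use zero rewards in that child.

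If a reward vector $w$ has kernel $y$, then $|2w-y|\le y$. So $u=2w-y$ has $\|u\|\le1$ and represents $2\langle w,\cdot\rangle-1$. Conversely, every $u$ with $\|u\|\le1$ takes values in $[-1,1]$ on $\mathcal Q$.

By duality, $\|x-x'\|_{\mathcal H,1}$ is therefore the maximum of $a(x)-a(x')$ over affine maps $a:\mathcal Q\to[-1,1]$. This gives the invariance and nonexpansiveness claims. Finally, apply (1) to $u_t=2w_t-y_t$ and optimize $\gamma$ to get $2R_T\le\sqrt{2\kappa T}$. ∎

## B Proofs for Potentials and Walks

### B.1 Proof of Lemma 4.1

Convexity, the normalization, the gradient condition and the cost bounds follow directly from the definitions. We check (2).

For (a), the function $a^2/\lambda$ is jointly convex in $(a,\lambda)$ and nonincreasing in $\lambda$.

For (b), let $a_S=\|u[\mathcal E_S]\|$. Then $|\partial_uf_S|\le a_S$ and $\sum_Sa_S\le\|u\|$. The left side of (2) is at most $\sum_Sa_S^2+\sum_{S\ne S'}a_Sa_{S'}\le\|u\|^2$.

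For (c), condition (2) is equivalent to $\partial_u^2e^{f/\lambda}\le\|u\|^2e^{f/\lambda}/\lambda$, which is linear in $e^{f/\lambda}$. ∎

### B.2 Proof of Lemma 4.2

(a) By Hoeffding's lemma, $\exp(\langle v,G+G_t\rangle-\eta^2t/2)$ is a supermartingale for each $v$. Stop at $\tau$ and sum over $v$.

(b) Run independent walks on $A$ and $B$ one after the other, so that their scores add. A walk on a frontier, extended by zeros, is a walk on $n$ with at least the same score.

(c) Fix a kernel $y$. After a successful walk, append independent steps $\pm\eta y$. The change $Y_t$ in the score has increments $\pm\eta-\eta^2/2$. For small $\eta$ we have $\cosh((1+\delta)\eta)\ge e^{(1+\delta)\eta^2/2}$, so $e^{(1+\delta)Y_t}$ is a submartingale.

Stop when $Y_t\ge a$. The stopped submartingale is at most $e^{(1+\delta)(a+1)}$, and it tends to $0$ if the level is never reached. So the level is reached with probability at least $e^{-(1+\delta)(a+1)}$. Truncating at large times proves the claim. ∎

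### B.3 Proof of Lemma 4.3

(a) The first claims are immediate. If $r\ge2A/\delta$, then $(r-A)/\lambda_1\ge r/\lambda_1^2$, so the maximum is attained at $\lambda_1$.

(b) Adding the inequalities $r_i\le c_i(\lambda)+\lambda J_{c_i}(r_i)$ gives "$\le$".

For the converse, let $t=J_{c_1+c_2}(r)$, and let $\lambda_*\in\Lambda$ minimize $c_1(\lambda)+c_2(\lambda)+\lambda t$. For any profile $c$, the values $t'\ge0$ for which $\lambda_*$ minimizes $c(\lambda)+\lambda t'$ form the interval $[-c'(\lambda_*+),-c'(\lambda_*-)]$. Here we set $c'(L+)=0$ and $c'(\lambda_1-)=-\infty$.

These intervals add when profiles add. So $t=t_1+t_2$, where $t_i\ge0$ and $\lambda_*$ minimizes $c_i(\lambda)+\lambda t_i$. The numbers $r_i=c_i(\lambda_*)+\lambda_*t_i$ satisfy $J_{c_i}(r_i)\le t_i$ and $r_1+r_2\ge r$. Decrease $r_1$ until the sum equals $r$. ∎

### B.4 Proof of Lemma 4.4

For a terminal, take $f(G)=G$ and $c_S=0$. Otherwise let
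$$K(\lambda)=\inf_{f\in\mathcal F_\lambda(S)}\max_vf^*(v)\in[0,h_S].$$
By Lemma 4.1(a), $K$ is convex and nonincreasing. Let $c_S$ interpolate $K+\delta h_S/2$ on $\Lambda$. The required potentials then exist.

Fix $\lambda\in\Lambda$, and define
$$W(G)=\sup_{\text{walks}}\mathbb E\exp\frac{\sigma_S(G+G_\tau)-\eta^2\tau/2}{\lambda},\qquad F=\lambda\ln W.$$
The walk with $\tau=0$ has score $0$. So (3) will follow once we show that $K(\lambda)\le\liminf_{\eta\to0}F(0)$.

**The Bellman function.** The function $F$ is convex. By Lemma 4.2(a) and Jensen's inequality, $\sigma_S\le F\le\sigma_S+h_S$. Thus $F^*$ has domain $\mathcal Q_S$, and $F$ is 1-Lipschitz. Prepending a step $\pm\eta u$ to a walk gives
$$W(G+\eta u)+W(G-\eta u)\le2e^{\eta^2/(2\lambda)}W(G)\qquad\text{for }\|u\|\le1.\tag{8}$$

**A finite approximation.** A closed convex function that is finite on a polytope is continuous there [16, Theorem 10.2]. Triangulate $\mathcal Q_S$ so finely that $F^*$ varies by at most $\eta$ on each simplex. The maximum of $\langle x,G\rangle-F^*(x)$ over the vertices $x$ of the triangulation is then within $\eta$ of $F(G)$, for every $G$.

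Replace this maximum by a sufficiently sharp log-sum-exp $F_1$. Then $|F_1-F|\le2\eta$ and $\nabla F_1\in\mathcal Q_S$. The derivatives of $F_1$ of orders one to three are bounded.

**Smoothing.** Fix $\beta\in(0,1)$ and a smooth probability density $\omega$ supported in $\{\|G\|\le\beta\}$. In what follows, implied constants may depend on $\omega$, $S$ and $\lambda$. They do not depend on $\eta$, on $G$, or on the direction $u$, which has $\|u\|\le1$.

The function $\omega*W$ satisfies (8). Since $F$ is 1-Lipschitz, $\omega*W$ is comparable to $W$, and its third derivatives within distance $1$ of $G$ are $O(W(G))$. Taylor's theorem gives
$$\partial_u^2(\omega*W)\le(1/\lambda+O(\eta))\,(\omega*W).$$
We have $|e^{F_1/\lambda}-W|=O(\eta)W$. Placing the derivatives on $\omega$ shows that $\omega*e^{F_1/\lambda}$ satisfies the same inequality.

For fixed $\eta$, the derivatives of $e^{F_1/\lambda}$ up to order three are bounded by a multiple of $e^{F_1/\lambda}$. A fine enough Riemann sum $\hat W$ for $\omega*e^{F_1/\lambda}$ therefore changes its value and second derivatives by at most $\eta W$, uniformly in $G$. We take $\hat W$ to be a finite weighted average of translates of $e^{F_1/\lambda}$ by vectors of norm at most $\beta$.

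The function $\hat F=\lambda\ln\hat W$ is convex, has a finite formula, and has gradient in $\mathcal Q_S$. It satisfies $|\hat F-F|\le\beta+2\eta$. It also satisfies (2) with right side $(1+O(\eta))\|u\|^2$.

**Rescaling.** Put $f(G)=(\hat F((1-\beta)G)-\hat F(0))/(1-\beta)$. For $\|u\|\le1$, the left side of (2) for $f$ is at most $(1-\beta)(1+O(\eta))+\beta/\lambda$. Because $\lambda>1$, this is at most $1$ for small $\eta$.

Hence $f\in\mathcal F_\lambda(S)$. Its costs are at most $(F(0)+2\beta+4\eta)/(1-\beta)$. Let $\eta\to0$ and then $\beta\to0$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 5.1

We argue by induction. The claims about $\mathcal F_\lambda$ and the costs follow from Lemma 4.1. Formula (6) defines a profile, because the running minimum of a convex function is convex and nonincreasing, and its breakpoints here lie in $\Lambda$.

At small points $2h_n\le3h_n^2$, since $h_n=0$ or $h_n\ge\ln2$. At medium points the bound $3h_n^2$ is inherited from the children. Now let $n$ be large. By (4), $b_v\le3(h_n-D)h_n$.

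**The prior.** Consider the probability vector $e^{-J^z(r)}/Z(r)$. By Lemma 4.3(a), it is constant for $r\le0$ and constant for $r\ge6h_n^2/\delta$. Its entries change by a factor of at most $e$ over a unit interval.

Let $p$ be its average over the integers $0\le r\le\lceil6h_n^2/\delta\rceil$. We allow each $J^z(r)$ to be computed with additive error at most $1$. Then (5) holds as soon as $e^3(6h_n^2/\delta+2)\le h_n^3$, which is true for large $M'$.

Taking $r=0$ in (5) gives $p_z\ge h_n^{-3}e^{-h_n}$. Taking $\lambda'=\lambda_1$ in (6) then gives, for large $M'$,
$$c_{n,v}\le L\ln g+3(h_n-D)h_n+2(h_n+3\ln h_n)\le3h_n^2.$$

**The rate.** For $t\ge0$, formula (6) gives
$$\min_\lambda\{c_{n,v}(\lambda)+\lambda t\}=L\ln g+\min_\lambda\{b_v(\lambda)+\lambda(t+\ln(1/p_z))\}.$$
Therefore
$$J_n(r)=\min_z\big(J^z(r-L\ln g)-\ln(1/p_z)\big)_+ .\tag{9}$$
Inequality (7) follows from (9), (5) and the Lipschitz bound.

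**Complexity.** Starting from the root, we evaluate only the potentials that the recursion calls. The distinct parts of a large point are disjoint subtrees. The sums over its sides are prefix sums along the descent. Each point therefore contributes $O_{\delta,M}(1)$ gates.

The rates $J_n$ and $J^z$ are built from the rates of small trees by minima, infimal convolutions (Lemma 4.3(b)) and (9). They are all 1-Lipschitz, zero for $r\le0$, and affine with slope $1/\lambda_1$ for $r\ge6N^2/\delta$.

Tabulate them on a grid of mesh $\xi$. Each operation adds $O(\xi)$ to the error. Minima take the largest error of their arguments, and convolutions add errors from disjoint subtrees. The total error is thus $O(N\xi)$, so a mesh $\xi=\Theta(1/N)$ gives error at most $1$ in polynomial time. ∎

### C.2 Proof of Theorem 5.2

For each $v$, the quantities $h_j-h_a$ sum to $h$ over all decision points that $v$ reaches. This follows by induction on the tree. The $q$ medium ranges are disjoint, so at some scale $L\,d(v)\le Lh/q\le\delta h$. By Lemmas 5.1 and 4.1(c), for $h\ge h_0(\delta)$,
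$$f^*(v)\le\rho+\delta h+L\ln q\le\rho+2\delta h.$$

Let $\bar f=(1-\delta)f+\delta f_{\rm ent}\in\mathcal F_L$. Then $\varphi=\bar f^*$ is 1-strongly convex, and $0=\min\varphi\le\max\varphi\le\rho+3\delta h$ on $\mathcal Q$. It is continuous by [16, Theorem 10.2].

Because of the term $f_{\rm ent}$, the Hessian of $\bar f$ is positive definite on directions parallel to $\mathcal Q$. Along the orthogonal directions, $\bar f$ is affine. Apply Legendre duality [16, Theorem 26.5] within the affine hull of $\mathcal Q$. It shows that $\nabla\bar f$ maps onto the relative interior, that $\varphi$ is differentiable there, and that
$$x_1=\nabla\bar f(0),\qquad\mathcal D_\varphi(x\|x_1)=\varphi(x),\qquad\Pi_\varphi(w,\nabla\bar f(G))=\nabla\bar f(G+w).$$
Store $G$ with each iterate. A proximal step is then one gradient of a circuit of size $O_\delta(N)$, which reverse-mode differentiation computes in linear time [3].

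Finally, let $\rho_i=\max_vc^{(i)}_v(L)$. The root rate at scale $i$ vanishes for $r\le\rho_i$ and is at least $(r-\rho_i)/L$ beyond that point. Its table therefore determines $\rho_i$ to within $O(L)\le\delta h$. ∎

## D Proofs of the Lower Bounds and Optimality

### D.1 Proof of Lemma 6.1

In this proof, constants $C$ depend only on $\delta$ and the finite family of trees.

For each $S$ and $\lambda$, take a walk satisfying (3), using the trivial walk for terminals. Put $k_{S,\lambda}=\lambda\ln\mathbb Ee^{X/\lambda}\ge0$ and $Y=(X-k_{S,\lambda})/\lambda$. Tilt the law of the walk by the density $e^Y$.

Lemma 4.2(a) gives $\mathbb Ee^{\lambda Y}\le e^{h_S}$. Since $\lambda\ge1+\delta$, the tilted second moment $\mathbb E[Y^2e^Y]$ is at most $C$, uniformly in $\eta$. The tilted mean $\mu_{S,\lambda}$ of $Y$ is a relative entropy, so it is nonnegative. Jensen's inequality under the tilted law gives
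$$\mu_{S,\lambda}\le h_S/(\lambda-1).\tag{10}$$

Assign a temperature $\lambda_S$ to each factor of $A$. Run the corresponding walks independently, one after another. Put
$$\bar\mu=\sum_S\mu_{S,\lambda_S},\qquad\bar r=\sum_S(k_{S,\lambda_S}+\lambda_S\mu_{S,\lambda_S}),\qquad b=C\sqrt{h_A}.$$
At most $h_A/\ln2$ factors are nontrivial. By Chebyshev's inequality, the event $\{\sum Y\le\bar\mu+b,\ \sum X\ge\bar r-b\}$ has tilted probability at least $1/2$. Undoing the tilt gives
$$I_A(\bar r-b)\le\bar\mu+b+1.\tag{11}$$

Fix $r$ and let $t=J_c(r)$, so that $r\le c(\lambda)+\lambda t$ for all $\lambda$. Start with all temperatures equal to $L$. Lower them one grid step at a time, always using at most two consecutive grid values. Stop when $\bar\mu\ge(1+\delta)t$ or when all temperatures equal $\lambda_1$. By (10), initially $\bar\mu\le\delta h_A$, and each move changes $\bar\mu$ by at most $C$.

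**Case 1: we stop with $\bar\mu\ge(1+\delta)t$.** Then $\bar\mu\le(1+\delta)t+\delta h_A+C$. Let $\lambda$ be the largest temperature in use. By (3) and the monotonicity of profiles,
$$\bar r\ge c(\lambda)-\delta h_A+\frac{\lambda\bar\mu}{1+\delta}\ge r-\delta h_A .$$

**Case 2: all temperatures equal $\lambda_1$ and $\bar\mu<(1+\delta)t$.** Then
$$\bar r\ge r-\delta h_A-(1+\delta)(t-\bar\mu)_+,\qquad\bar\mu+(1+\delta)^2(t-\bar\mu)_+\le(1+\delta)^2t.$$

In both cases, (11) and Lemma 4.2(c) give
$$I_A(r)\le(1+\delta)^2t+(2+\delta)\delta h_A+C(1+\sqrt{h_A}).$$
For a suitable $C_0$, this is at most $\alpha t+3\delta h_A+C_0$. ∎

### D.2 Proof of Theorem 6.2

Take $C_0$ and $\eta_0$ from Lemma 6.1, applied to all small trees. Put
$$\psi(x)=\min\{\delta x,\sqrt x\},\qquad s(x)=4\delta x-\psi(x)\ge3\delta x .$$
We prove by induction that every large point satisfies the stronger bound
$$I_n\le\alpha J_n+s(h_n).\tag{12}$$
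Within this proof, write $h=h_n$ and $D=h^{1/3}$.

**Step 1: products of parts.** Let $\mathcal A$ be a nonempty subset of some $\mathcal P_z$. Let $J_{\mathcal A}$ be the infimal convolution of the rates $J_S$ over $S\in\mathcal A$. We claim that
$$I_{\mathcal A}\le\alpha J_{\mathcal A}+\sum_{S\in\mathcal A}s(h_S)+C_0.\tag{13}$$

Split the target level optimally among the parts. For each large part, use the induction hypothesis. For each other part, take a pure strategy that attains its rate, and follow it down to the first small points. These points form a frontier, and their profiles sum to the profile of the strategy.

Apply Lemma 6.1 once, to the product of all these frontiers, and bound its rate by Lemma 4.3(b). Combining the resulting walks by Lemma 4.2(b) gives (13).

**Step 2: the slack gained at $n$.** Let $h^z=\sum_{S\in\mathcal P_z}h_S$. Split $h-h^z$ into pieces of size at most $h-D$. By (4), these pieces and the numbers $h_S$ together are majorized by $(h-D,D)$. Since $\psi$ is concave, $\psi(0)=0$ and $\psi(x)\le\delta x$, we obtain
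$$\delta(h-h^z)+\sum_{S\in\mathcal P_z}\psi(h_S)\ge\psi(h-D)+\psi(D)\ge\psi(h)+\tfrac12h^{1/6}.$$
The last inequality holds for large $M'$, when $\psi$ equals the square root at all three arguments. Hence
$$\sum_{S\in\mathcal P_z}s(h_S)\le s(h)-3\delta(h-h^z)-\tfrac12h^{1/6}.\tag{14}$$

**Step 3: targets for sides and cores.** Fix $r$. By Lemma 4.3(b), for each exit we can write $r=r_z+r_z'$ with
$$J^z(r)=J_{\mathcal B_z}(r_z)+J_{\mathcal C_z}(r'_z).$$
If the side is empty, take $r_z=0$, rate $0$ and the trivial walk.

Profiles of a side are at most $3D^2$. So $J_{\mathcal B_z}$ has slope exactly $1/\lambda_1$ beyond $6D^2/\delta$, while $J_{\mathcal C_z}$ is $1/\lambda_1$-Lipschitz. Moving any excess to the core, we may assume $r_z\le6D^2/\delta$.

Let $a_z$ be one plus the right side of (13) for $\mathcal B_z$ at $r_z$. Define $a'_z$ in the same way for $\mathcal C_z$ at $r'_z$. Then there are walks on the side and on the core that reach their targets with probabilities at least $e^{-a_z}$ and $e^{-a'_z}$. Since $D^2=h^{2/3}$, we have $1\le a_z\le\delta h$ for large $M'$.

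By (4), $\pi_z=e^{h^z-h}$ is a probability vector. Inequality (14) and Jensen's inequality give
$$\sum_ze^{-a_z-a'_z}\ge e^{-s(h)+h^{1/6}/2-2C_0-2}\sum_z\pi_z\Big(\frac{e^{-J^z(r)}}{\pi_z}\Big)^{\alpha}\ge e^{-s(h)+h^{1/6}/2-2C_0-2}Z(r)^\alpha .$$
By (7), for large $M'$ the right side is at least $6h\,e^{-\alpha J_n(r)-s(h)}$.

Group the exits by the value of $\lceil a_z\rceil$. There are at most $h$ groups. So some group $\Gamma$, with common value $k\le\delta h+1$, satisfies
$$e^{-k}\sum_{z\in\Gamma}e^{-a'_z}\ge2e^{-\alpha J_n(r)-s(h)}.\tag{15}$$

**Step 4: the walk.** Run the core walks for all $z\in\Gamma$ simultaneously and independently. Freeze each one at its own stopping time. A pure strategy meets at most one of these cores, so the combined increments have norm at most $\eta$.

As soon as some core walk stops with score at least its target $r'_z$, halt all of them, breaking ties arbitrarily. Then run an independent side walk for that exit $z$. If every core walk fails, stop.

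The time spent is the sum of the stopping times for this core and this side. Since $\mathcal P_z$ is a frontier, the score on $n$ is at least the sum of their scores. The probability of reaching $r$ is therefore at least
$$e^{-k}\Big(1-\prod_{z\in\Gamma}(1-e^{-a'_z})\Big)\ge\tfrac12e^{-k}\min\Big\{1,\sum_{z\in\Gamma}e^{-a'_z}\Big\}\ge e^{-\alpha J_n(r)-s(h)}.$$
The last step uses (15) and $k+\ln2\le\delta h+2\le s(h)$. This proves (12).

Every requirement on $M'$ in this proof depends only on $\delta$ and $C_0$, and hence only on $\delta$ and $M$. ∎

### D.3 Proof of Lemma 6.3

Take a walk with $\Pr[X\ge r]\ge e^{-\theta^4h}$, and put $t=\eta^2\tau/2$. For predictable points $x_s\in\mathcal Q$, let
$$U=\sum_{s\le\tau}\langle x_s,G_s-G_{s-1}\rangle.$$
Hoeffding's lemma gives $\mathbb Ee^{\beta U-\beta^2t}\le1$ for every $\beta>0$. Taking $\beta=\theta^2$ shows that
$$U\le\theta^2t+2\theta^2h\tag{16}$$
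fails with probability at most $e^{-2\theta^4h}$. Now $\theta^4h\ge5$. So, given any four predictable sequences, some outcome has $X\ge r$ and satisfies (16) for all four.

Take three of the sequences from (1), with $\gamma\in\{1-\theta^2,1-\theta,1+\theta\}$ and a regularizer of range at most $\kappa+\theta^2h/2$. Note that $\theta\le1/4$. On the chosen outcome,
$$r+t\le\sigma(G_\tau)\le\kappa/\gamma+(\gamma+\theta^2)t+3\theta^2h .$$
The value $\gamma=1-\theta^2$ gives $r\le\kappa+5\theta^2h$.

Now assume $r\ge\kappa-\theta^2h$. The other two values of $\gamma$ give
$$(\theta-\theta^2)t\le\frac{\theta\kappa}{1-\theta}+4\theta^2h,\qquad(\theta+\theta^2)t\ge\frac{\theta\kappa}{1+\theta}-4\theta^2h .$$
Hence $\kappa-6\theta h\le t\le\kappa+10\theta h$. Choose $\eta$ so that $\eta^2T/2=\kappa+10\theta h$. Then $\eta\le\eta_0$, and $\tau\le T$ on the chosen outcome.

For the fourth sequence, take any learner with worst-case regret $R$ over $T$ rounds, extended arbitrarily afterwards. Give it the rewards
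$$x\mapsto\tfrac12\big(1+\langle x,G_s-G_{s-1}\rangle/\eta\big)$$
up to time $\tau$, and zero rewards after that. These are feasible by Lemma 3.1. On the chosen outcome, $\sigma(G_\tau)\le2\eta R+U$. Therefore
$$2\eta R\ge r+(1-\theta^2)t-2\theta^2h\ge2\kappa-7\theta h .$$
Substituting the value of $\eta$ proves the claim. ∎

### D.4 Proof of Theorem 6.4

**Large trees.** Suppose $h\ge\max\{h_0(\delta),1/\delta\}$, and use the tempered regularizer. Theorem 6.2 gives $I(\rho)\le4\delta h$ for all $\eta\le\eta_0(\delta)$. By Theorem 5.2 and Lemma 6.3,
$$\kappa\le\max\varphi\le\rho+3\delta h\le\kappa+O(\sqrt\delta)\,h .$$
In particular $\rho\ge\kappa-\theta^2h$, so the regret bound of Lemma 6.3 applies.

Since $\kappa=\Omega(h)$, we obtain the following bounds with universal implied constants, the second for $T\ge7h/\eta_0^2$:
$$\max\varphi\le(1+O(\sqrt\delta))\kappa,\qquad R_T\ge(1-O(\delta^{1/4}))\sqrt{\kappa T/2}.$$
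By Appendix C.2, OMD with $\varphi$ produces the iterates in (1). Tune it with the computed estimate of $\rho$. As in Appendix A, its regret is then at most $(1+O(\sqrt\delta))\sqrt{\kappa T/2}$.

**The remaining trees.** Only finitely many reduced trees $S$ remain. For each, take $f=f_{S,L}$ and $\rho=c_S(L)$ from Lemma 4.4, and form $\varphi$ as before.

Apply (1) with $\gamma=1-1/L$ and a regularizer of range at most $\kappa'$, for any $\kappa'>\kappa$. In the notation of Appendix D.3, every walk has $X\le(1+\delta)\kappa'+U-t/L$. Hence $L\ln\mathbb Ee^{X/L}\le(1+\delta)\kappa$, and (3) gives $\rho\le\kappa+2\delta h$. The argument of Appendix C.2 now gives the first two claims and the estimate of $\kappa$. The third claim is vacuous for these trees when $C_\varepsilon$ is large.

Taking $\delta$ to be a small multiple of $\varepsilon^4$ completes the proof. ∎

### D.5 Proof of Theorem 6.5

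**The ratio of DilEnt.** The conjugate of DilEnt is a sum at observation points and a log-sum-exp at decision points. Hence $\varphi_{\mathbf 1}^*=f_{\rm ent}+h$, and the diameter is $h$.

Take a coordinate $i$ that is nonconstant on $\mathcal V$, and take $u$ with $\|u\|\le1$ representing $v\mapsto2v[i]-1$. At a suitable multiple of $u$, the Gibbs distribution on $\mathcal V$ makes the two values equally likely. There $\partial_u^2f_{\rm ent}=1$, so the modulus is exactly $1$ by (F1) and (F2).

**Sufficiency.** Fix $\delta$ and use the first scale $(M_0,M_1)$. We claim that every point satisfies
$$\sum_{v\in\mathcal V_n}\exp\big(-c_{n,v}(L)-M_1\|v\|_1\big)\le1,$$
where $\|v\|_1$ is the number of terminals that $v$ reaches. At points that are not large, this holds because $|\mathcal V_n|\le e^{M_1}$. At large points it follows by induction, since (6) gives $c_{n,v}(L)\ge b_v(L)+\ln(1/p_z)$.

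Therefore $\rho\ge\ln|\mathcal V_{\le\ell}|-M_1\ell=(1-o(1))h$. Since $\kappa\ge\rho-O(\sqrt\delta)h$ and $\delta$ is arbitrary, $\kappa/h\to1$.

**Necessity.** Let $B$ be the linear map that sends the unit vector of each terminal to a fixed pure strategy of its sibling. For $v\in\mathcal V$, the vector $Bv$ is the pure strategy that switches at the parents of the terminals reached by $v$. So $B$ maps $\mathcal Q$ into itself, and it is nonexpansive by Lemma 3.1.

For $0\le\zeta<1/2$, put $A=(1-\zeta)\,\mathrm{Id}+\zeta B$. Then
$$\|A(x-x')\|_{\mathcal H,1}\ge(1-2\zeta)\|x-x'\|_{\mathcal H,1}.$$
The strategy $Av$ plays $(1-\zeta,\zeta)$ at $\|v\|_1$ decision points of reach one, and it is deterministic elsewhere. Hence $\varphi_\zeta=(h+\varphi_{\mathbf 1}\circ A)/(1-2\zeta)^2$ is nonnegative and 1-strongly convex, with
$$\varphi_\zeta(v)=\frac{h-\|v\|_1H(\zeta)}{(1-2\zeta)^2}.\tag{17}$$

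Suppose the condition fails. Then, along a subsequence, $\ln|\mathcal V_{\le\beta h}|\le(1-\beta)h$ for some fixed $\beta\in(0,1)$. Since $H(\zeta)/\zeta\to\infty$ as $\zeta\to0$, there are $\zeta$ and $a\in(0,\beta]$ such that (17) is at most $(1-a)h$ outside $\mathcal V_{\le\beta h}$.

By (1), one learner has regret at most $\sqrt{(1-a)hT/2}$ against those strategies. Hedge has the same bound against $\mathcal V_{\le\beta h}$ [4, Theorem 2.2]. Combining the two learners by Hedge gives
$$R_T\le\sqrt{(1-a)hT/2}+\sqrt T .$$
Theorem 6.4 now gives $\kappa\le(1-a+o(1))h$ along the subsequence. ∎

### D.6 Proof of Theorem 6.6

Let $r$ be the infimum in the statement. Every pure strategy reaches $m$ terminals, so (17) gives $\kappa\le r$.

For the converse, consider the tree with two actions. Take steps $\pm\eta(1,-1)$ until the first coordinate leaves $(-a,a)$. The classical exit-time transform for simple random walk gives $\mathbb Ee^{-\eta^2\tau/(2\lambda)}\to1/\cosh(a/\sqrt\lambda)$ as $\eta\to0$. After truncation at a large time, these walks satisfy (3) for the profile that interpolates
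$$c(\lambda)=\sup_{a>0}\Big\{a-\lambda\ln\cosh\frac a{\sqrt\lambda}\Big\}=\lambda(\ln2-H(\zeta))=\sum_{i\ge0}\frac{\lambda^{-i}}{(2i+1)(2i+2)},$$
where $1-2\zeta=\lambda^{-1/2}$. The series shows that $c$ is convex and nonincreasing.

By definition, $r\le m\,c(\lambda)+\lambda\ln k$ for all $\lambda\in\Lambda$. So $J_{mc}(r)\le\ln k$. By Lemma 6.1, each of the $k$ subtrees $S$ below the first decision satisfies
$$I_S(r)\le\ln k+3\delta h+C_0 .$$
Run the $k$ walks simultaneously, as in Step 4 of Appendix D.2. For large $h$, this gives $I(r)\le3\delta h+C_0+2\le4\delta h$. Lemma 6.3 yields $r\le\kappa+O(\sqrt\delta)h$, and $\delta$ is arbitrary. ∎
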